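# Benign Overfitting in Deep Networks: The Test Error Is Exponential in the Number of Parameters per Wrong Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Wider networks are observed to suffer less from fitting wrong labels. For linear classifiers this is explained by the ratio between the number of parameters and the sample size, but there the number of parameters equals the input dimension. We determine how the ratio acts in deep networks whose input dimension may be far below the sample size. We consider residual networks of any fixed depth, with a smooth activation and bounded spectral norms, and optimize all layers. Suppose such a network has $p$ parameters and interpolates, with nearly maximal margin, $n$ samples from a Gaussian mixture in which a small fraction $\rho$ of the labels is flipped. We prove that its clean test error is $\exp(-\Theta(p/\rho n))$. At a fixed noise rate, overfitting is therefore benign exactly when $p/n\to\infty$. The lower bound extends to general feedforward architectures, to classes satisfying a log-Sobolev inequality, and to arbitrary label noise. Both bounds rest on a new capacity theorem: such networks can be described with a constant number of bits per parameter, whatever their width and input dimension.

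## 1 Introduction

A classifier overfits benignly if it fits every noisy training label and still has nearly optimal test error. Wen, Teng and Zhang (2023) found that this often fails for ResNets, and that widening the network reduces the damage. They explained the observation with a linear model. If the dimension is $p=rn$ and a fraction $\rho$ of the labels is flipped, the max-margin classifier has clean error at least $\exp(-O(r/\rho))$, however well the classes are separated. They left open where the change to benign overfitting occurs, whether the result extends to neural networks, and what replaces $p$ in a network.

The last question is the central one. A linear model can only be enlarged by changing the data, whereas a network can be widened on fixed data. Much of the theory of trained networks requires an input dimension $d$ at least of order $n$, so that a linear classifier already interpolates. Such results do not say what width contributes.

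We answer the three questions for deep residual networks with bounded spectral norms. The relevant quantity is the total number of parameters $p$. With $r=p/n$, Theorem 3.1 makes three statements.

- The largest margin with which the noisy labels can be interpolated is of order $\sqrt{r/\rho}$.
- If $r$ and $\rho$ are constants, every interpolating network with non-vanishing margin has non-vanishing clean error. At nearly maximal margin the error is at least $\exp(-Cr/\rho)$.
- Every network with nearly maximal margin has clean error at most $\exp(-cr/\rho)$.

On a fixed data set, the error thus decays exponentially in the width, and no faster.

| Model | Input dimension | Result under label noise |
|---|---|---|
| Linear (Chatterji and Long, 2021) | $d=p\gg n$ | Benign |
| Linear (Wen et al., 2023) | $d=p=\Theta(n)$ | Error at least $e^{-O(r/\rho)}$ |
| Two layers (Frei et al., 2022; Karhadkar et al., 2024) | $d\gtrsim n$ | Benign at suitable signal strength |
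| Any fixed depth (this paper) | $\sqrt n\lesssim d\le\rho n$ | Error $e^{-\Theta(r/\rho)}$ |

*Table 1: Overfitting in mixture models. In the last row, overparameterization comes from the width.*

The main obstacle is a logarithm. Usual covering arguments spend about $\log d$ bits on each weight. They yield a lower bound of the form $d^{-Cr/\rho}$, which tends to zero and so cannot distinguish harmful from benign overfitting. Theorem 4.1 shows that a constant number of bits is enough.

## 2 Related Works

The closest work is Wen et al. (2023). Their lower bound averages the mislabeled points and uses that a halfspace containing these points also contains their average. Nonlinear classifiers have no such property.

**Benign overfitting.** The linear theory includes Bartlett et al. (2020), Chatterji and Long (2021) and, for general norms, Barzilai and Shamir (2026). Two-layer networks with $d\gtrsim n$ are studied by Frei et al. (2022), Cao et al. (2022), Kornowski et al. (2023) and Karhadkar et al. (2024). Our upper bound compares the cost of memorizing the majority of the labels with that of memorizing the minority. Kornowski et al. use this idea for nearly orthogonal inputs. The effect of width has been analyzed precisely for linearized networks (Mei and Montanari, 2022; Montanari and Zhong, 2022). Harel et al. (2024) prove tempered overfitting for deep networks with binary weights.

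**Capacity of networks.** Covering bounds under norm constraints appear in Bartlett et al. (2017), Daniely and Granot (2019) and Long and Sedghi (2020). For inputs of norm $\sqrt d$ and weight matrices of full rank, they exceed the parameter count by at least a logarithmic factor. The laws of robustness of Bubeck and Sellke (2021) and Shmalo (2026) cover less regular networks than ours and also lose a logarithm. Experiments on language models suggest a constant number of bits per parameter (Allen-Zhu and Li, 2024).

**Memorization.** A data structure that accepts $k$ given items with false positive rate $\varepsilon$ needs about $k\log_2(1/\varepsilon)$ bits (Carter et al., 1978). Our lower bound applies this counting principle to the mislabeled points. Our interpolating network combines correlation-based weights with finite differences of neurons, in the spirit of Daniely (2020) and Bubeck et al. (2020).

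## 3 Overfitting in Deep Residual Networks

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 Data and Model

**Noisy Gaussian mixture.** The clean label $y$ is uniform on $\{-1,1\}$, and the input is $x=y\mu+\epsilon\in\mathbb R^d$. The observed label $\tilde y$ equals $-y$ with probability $\rho$, independently of $(x,y)$, and equals $y$ otherwise. We observe $n$ independent pairs $(x_i,\tilde y_i)$. The clean error is $\mathcal L_{01}(f)=\mathbb P(yf(x)<0)$.

**Networks.** Fix a depth $L\ge1$ and a constant $\Lambda\ge2$. Let $\phi$ be a non-affine $C^2$ activation with $|\phi'|,|\phi''|\le\Lambda$. Examples are GELU, SiLU, softplus and tanh. A residual network of width $m$ is
$$
h_0=x,\qquad h_\ell=h_{\ell-1}+V_\ell\,\phi(W_\ell h_{\ell-1}+b_\ell),\qquad f(x)=\langle a,h_L\rangle+a_0,
$$
where $W_\ell,V_\ell^\top\in\mathbb R^{m\times d}$. Let $\mathcal F$ be the class with $\|W_\ell\|,\|V_\ell\|\le\Lambda$ and $\|b_\ell\|_\infty\le e^d$. The output layer $(a,a_0)$ is unrestricted. The number of parameters is $p=L(2md+m)+d+1$, and we put $r=p/n$.

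Throughout, $c,C,\rho_0$ are positive constants depending only on $\phi$, $\Lambda$ and the depth. The values of $c$ and $C$ may change between occurrences.

**Assumption 1.**

- **A1.** The feature noise is $\epsilon\sim\mathcal N(0,I_d)$, independent of $y$, and $0<\rho\le\rho_0$.
- **A2.** The signal satisfies $\sqrt{r/\rho}\le\|\mu\|\le e^d$.
- **A3.** We have $r\ge1$ and $\log^2n\le m\le d\le\rho n$.

Both $r$ and $\rho$ may depend on $n$. If $d=n^{3/4}$, for example, varying the width moves $r$ from $1$ to order $\sqrt n$.

### 3.2 Training Procedure

For $a\ne0$, define the margin and its optimal value by
$$
\gamma(f)=\min_i\frac{\tilde y_if(x_i)}{\|a\|},\qquad\gamma^*=\sup_{f\in\mathcal F}\gamma(f).
$$
Without hidden layers this is the usual linear margin. It is selected by the logistic loss under weak regularization, as in Rosset et al. (2003) and Wei et al. (2019).

**Proposition 3.1.** *Suppose that both observed labels occur and $\gamma^*>0$. Let $f_\lambda$ minimize $\sum_i\log(1+e^{-\tilde y_if(x_i)})+\lambda\|a\|^2$ over $\mathcal F$. Then $\gamma(f_\lambda)\to\gamma^*$ as $\lambda\downarrow0$.*

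Our bounds hold simultaneously over $\mathcal F$. They therefore apply, in terms of the margin reached, to any algorithm whose output lies in $\mathcal F$. Bounded spectral norms are enforced in practice by spectral normalization (Miyato et al., 2018).

### 3.3 Main Theorem

**Theorem 3.1.** *There are constants $\rho_0,c,C>0$ such that, under A1–A3, the following hold with probability at least $1-C/n$.*

1. *The noisy labels can be interpolated, and*
$$c\sqrt{r/\rho}\le\gamma^*\le C\sqrt{r/\rho}.$$
2. *Every $f\in\mathcal F$ with margin $\gamma>0$ satisfies*
$$\mathcal L_{01}(f)\ge\exp\Big(-\frac{Cr}{\rho}\log\Big(2+\frac r{\rho\gamma^2}\Big)\Big).$$
3. *Every $f\in\mathcal F$ with margin $\gamma\ge C\sqrt r$ satisfies*
$$\mathcal L_{01}(f)\le\exp(-c\gamma^2).$$

*Consequently, every $f\in\mathcal F$ with $\gamma(f)\ge\gamma^*/2$ satisfies*
$$
\exp\Big(-\frac{Cp}{\rho n}\Big)\ \le\ \mathcal L_{01}(f)\ \le\ \exp\Big(-\frac{cp}{\rho n}\Big).\tag{1}
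$$

To read the theorem, fix $\rho$ and let $\|\mu\|\to\infty$. The class contains the Bayes classifier $\langle\mu,x\rangle$, whose error tends to zero. By (1), the error of a max-margin interpolator tends to zero if and only if $p/n\to\infty$. There is no logarithmic window between the two phases.

**Remark 1 (The norm constraint).** Parameter counting alone gives no lower bound for networks. With unbounded weights, the construction of Baum (1988) encloses the mislabeled points in arbitrarily thin slabs using $O(\rho n)$ weights. The spectral bound and the margin exclude such solutions.

## 4 Challenges in Proving Theorem 3.1

Statements 2 and 3 require neither Gaussian data nor a residual architecture. We prove them in the following setting, with $\phi$ as before.

**Assumption 2.**

- **A4.** The clean label is uniform. The law $\nu_y$ of $x$ given $y$ has a density and satisfies the log-Sobolev inequality $\operatorname{Ent}_{\nu_y}(F^2)\le2\,\mathbb E_{\nu_y}\|\nabla F\|^2$.
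- **A5.** There are $N$ neurons in $D$ fixed layers. Their preactivations $z(x)\in\mathbb R^N$ and the output are
$$z=M_0x+M_1\phi(z)+b,\qquad f=\alpha z_N+a_0,\qquad\alpha>0.$$
Here $(M_1)_{jk}=0$ unless neuron $k$ lies in an earlier layer than neuron $j$. The admissible matrices $M=[M_0,M_1]$ satisfy $\|M\|\le\Lambda$. For each $\delta\le1$ they have a $\delta$-net in spectral norm of size at most $(3\Lambda/\delta)^p$.
- **A6.** All means satisfy $|\mathbb E_{\nu_y}z_j|\le B$, where $B\ge e$. We fix a number $P\ge\max\{n,\ p+N\log B\}$.

A4 allows arbitrary class means and covers strongly log-concave classes after rescaling. A5 holds for any linear weight-sharing pattern with $p$ free weights and norm at most $\Lambda$, including convolutions and skip connections. When $p\ge n$ and there are at least $\log B$ free weights per neuron, one can take $P=2p$.

Call a random vector $Y$ *$s$-subGaussian* if $\mathbb Ee^{\langle v,Y\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

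**Theorem 4.1 (Constant number of bits per parameter).** *Assume A4–A6 and let $\nu$ be one of the two class laws. Let $\mathcal Z$ be the set of all centered outputs $z_N-\mathbb E_\nu z_N$. For every $\varepsilon\in(0,1]$ there is $\mathcal Z_\varepsilon\subset\mathcal Z$ with*
$$\log|\mathcal Z_\varepsilon|\le CP\log(2/\varepsilon)$$
*such that every $g\in\mathcal Z$ differs from some member of $\mathcal Z_\varepsilon$ by a function that is $\varepsilon$-subGaussian under $\nu$. The constant depends only on $D$ and $\Lambda$.*

Two natural arguments fail here. A weight perturbation of spectral norm $\delta$ can change the output by $\delta\sqrt d$, so a uniform approximation costs $\log d$ bits per weight. Lipschitz concentration does not give a small bound either. On a typical input a few neurons move by $\delta\sqrt{\log N}$, and the two networks can have very different slopes at those neurons.

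We must show that the backpropagated gradient cannot concentrate on these exceptional neurons. We sample a set of neurons according to the size of their gradients. The log-Sobolev inequality bounds the information that this set carries about the input, and the bound is too small for the set to locate the exceptions.

**Theorem 4.2 (Statement One, existence).** *Under A1–A3, $\gamma^*\ge c\sqrt{r/\rho}$ with probability at least $1-C/n$.*

When $r/\rho$ is bounded, a single correlation-based fit can leave a constant fraction of the constraints violated. We repair them in stages, using fresh neurons and fresh input coordinates at each stage. The resulting matrix is block diagonal, so its spectral norm stays bounded.

**Theorem 4.3 (Statement Two).** *Assume A4–A6. With probability at least $1-4e^{-P}$, the following holds for all networks $f$ and all $k\ge1$. If $y_if(x_i)\le-1$ for at least $k$ training points, then*
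$$\mathcal L_{01}(f)\ge\exp\Big(-\frac{CP}k\log\Big(2+\frac{\alpha^2P}k\Big)\Big).$$

Only the clean labels appear in this statement. It therefore covers instance-dependent and adversarial noise. It also covers networks that memorize only some of the wrong labels.

**Theorem 4.4 (Statement Three).** *Assume A4–A6. With probability at least $1-2e^{-P}$, the following holds for all networks $f$ with $\alpha^2\le cn/P$. If each class contains at least $n/4$ training points with $y_if(x_i)\ge1$, then $\mathcal L_{01}(f)\le e^{-c/\alpha^2}$.*

Theorem 4.1 is also needed for the upper bound in (1). With $\log d$ bits per parameter, the same argument would require $\rho\lesssim1/\log d$.

## 5 Conclusions and Discussions

For spectrally bounded residual networks, the number of parameters per wrong label determines the test error of max-margin interpolation, up to constants in the exponent. The phase change found by Wen et al. (2023) in linear models thus occurs in deep networks, and widening alone crosses it.

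The result has four limitations. First, we do not prove that gradient descent reaches a nearly maximal margin. Second, the proof of Theorem 4.1 uses a bounded second derivative and does not cover ReLU. Third, the two-sided bound requires $m\le d$ and a noise rate below a constant, although Theorem 4.3 requires neither. Fourth, our constants deteriorate quickly with depth, and we do not know their true dependence on it.

# Appendix

## A Detailed Proofs

### A.1 Proof of Theorem 4.1

The theorem follows from a continuity estimate that does not involve the dimension.

**Lemma A.1.** *Let $z,\tilde z$ be networks as in A5, and let $\nu$ satisfy the inequality in A4. Suppose $0<\delta\le1$, $\|M-\tilde M\|\le\delta$ and $\|\mathbb E_\nu z-\mathbb E_\nu\tilde z\|_\infty\le\delta$. Put $U=z-\tilde z$. Then $U-\mathbb E_\nu U$ is $C\delta^{2^{1-D}}$-subGaussian under $\nu$.*

*Proof.* **Step 1: Lipschitz bounds.** If $\Gamma$ is diagonal with $\|\Gamma\|\le\Lambda$, then $(M_1\Gamma)^D=0$ and $(M_1^\top\Gamma)^D=0$. The inverses of $I-M_1\Gamma$ and $I-M_1^\top\Gamma$ are therefore finite geometric sums, of norm at most $C$. Differentiating the equation in A5 shows that $z$ and $\tilde z$ are $C$-Lipschitz maps into $\mathbb R^N$.

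Define the secant slopes
$$t_j(x)=\int_0^1\phi'\big(\tilde z_j(x)+\theta U_j(x)\big)\,d\theta,\qquad\Gamma(x)=\operatorname{diag}t(x).$$
The map $t$ is $C^1$ and $C$-Lipschitz into $\mathbb R^N$, and $\|t\|_\infty\le\Lambda$. Subtracting the two network equations gives
$$U=M_1\Gamma U+R,\qquad R(x)=(M-\tilde M)\big(x,\phi(\tilde z(x))\big)+b-\tilde b.\tag{2}$$
The map $R$ is $C\delta$-Lipschitz.

We show by induction that the restriction of $U-\mathbb E_\nu U$ to the first $\ell$ layers is $s_\ell$-subGaussian, where $s_1=\delta$ and $s_{\ell+1}=\sqrt{Cs_\ell}$. Taking $C\ge1$, we have $\delta\le s_\ell\le C\delta^{2^{1-\ell}}$, so this proves the lemma. On the first layer $U$ is $\delta$-Lipschitz, and Claim B.1 gives the base case.

For the inductive step, fix a unit vector $w$ supported on the first $\ell+1$ layers and put $u=\langle w,U\rangle$.

**Step 2: Comparing two inputs.** Define the backpropagated vector
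$$G(x)=\big(I-M_1^\top\Gamma(x)\big)^{-1}M_1^\top w.$$
It is supported on the first $\ell$ layers, and $\|G\|\le C$. Differentiating $G=M_1^\top w+M_1^\top\Gamma G$ gives the Jacobian
$$\nabla G=(I-M_1^\top\Gamma)^{-1}M_1^\top\operatorname{diag}(G)\,\nabla t.$$
Here $\|\operatorname{diag}(G)\|_F=\|G\|$, and the other factors have bounded spectral norm. Hence
$$\sum_j\|\nabla G_j(x)\|^2\le C\quad\text{for every }x.\tag{3}$$

For two inputs $x,x'$, equation (2) gives
$$\big(I-M_1\Gamma(x')\big)\big(U(x')-U(x)\big)=M_1\big(\Gamma(x')-\Gamma(x)\big)U(x)+R(x')-R(x).$$
Put $\Delta=t(x')-t(x)$. Since $G^\top=w^\top(I-M_1\Gamma)^{-1}M_1$, we obtain
$$|u(x')-u(x)|\le\sum_j|G_j(x')|\,|\Delta_j|\,|U_j(x)|+C\delta\|x'-x\|.\tag{4}$$
Moreover $\|\Delta\|\le C\|x'-x\|$ and $\|\Delta\|_\infty\le2\Lambda$.

**Step 3: Sampling neurons.** Fix $\lambda>0$. Let $\pi$ have density $\varrho=e^{\lambda u}/\mathbb E_\nu e^{\lambda u}$ with respect to $\nu$. The function $u$ is $C$-Lipschitz, so the log-Sobolev inequality applied to $\sqrt\varrho$ gives $\mathrm{KL}(\pi\|\nu)\le C\lambda^2$. By Claim B.1 there is a coupling of $X\sim\nu$ and $X'\sim\pi$ with
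$$\mathbb E\|X-X'\|^2\le C\lambda^2.\tag{5}$$

Put
$$\theta_j=\arctan(\lambda G_j),\qquad q_j=\sin^2\theta_j=\frac{\lambda^2G_j^2}{1+\lambda^2G_j^2}.$$
Given $(X,X')$, form a set $S$ by including each neuron $j$ independently with probability $q_j(X')$. This set lies in the first $\ell$ layers, and $\mathbb E|S|\le C\lambda^2$.

We bound the mutual information $I(S;X)$. For $A\subset[N]$, let
$$F_A=\sqrt\varrho\,\prod_{j\in A}\sin\theta_j\prod_{j\notin A}\cos\theta_j.$$
Then $\mathbb P(S=A,\,X'\in dx)=F_A(x)^2\nu(dx)$. Therefore
$$\sum_A\operatorname{Ent}_\nu(F_A^2)=\sum_A\mathbb P(S=A)\,\mathrm{KL}\big(\operatorname{law}(X'\mid S=A)\,\big\|\,\nu\big)=I(S;X')+\mathrm{KL}(\pi\|\nu).$$

The vector $(F_A/\sqrt\varrho)_A$ is the tensor product of the unit vectors $(\cos\theta_j,\sin\theta_j)$. Together with its partial derivatives in the angles $\theta_j$, it forms an orthonormal family. Using (3),
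$$\sum_A\|\nabla F_A\|^2=\varrho\Big(\frac{\lambda^2}4\|\nabla u\|^2+\sum_j\|\nabla\theta_j\|^2\Big)\le C\lambda^2\varrho.$$
Data processing and the log-Sobolev inequality now give
$$I(S;X)\le I(S;X')\le C\lambda^2.$$

Apply Claim B.2(ii) with the induction hypothesis. Since $|\mathbb E_\nu U_j|\le\delta\le s_\ell$,
$$\mathbb E\sum_jq_j(X')U_j(X)^2=\mathbb E\sum_{j\in S}U_j(X)^2\le Cs_\ell^2\big(\mathbb E|S|+I(S;X)\big)\le Cs_\ell^2\lambda^2.\tag{6}$$

**Step 4: The moment generating function.** We have $G_j^2=q_j(\lambda^{-2}+G_j^2)$. By Cauchy–Schwarz, the expectation of the sum in (4), evaluated at $(X,X')$, is at most
$$\Big(\mathbb E\sum_jq_j(X')U_j(X)^2\Big)^{1/2}\Big(\mathbb E\big[\lambda^{-2}\|\Delta\|^2+\|G(X')\|^2\|\Delta\|_\infty^2\big]\Big)^{1/2}.$$
The first factor is at most $Cs_\ell\lambda$ by (6). The second is at most $C$ by (5). The last term of (4) has expectation at most $C\delta\lambda$. Hence
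$$\frac d{d\lambda}\log\mathbb E_\nu e^{\lambda(u-\mathbb E_\nu u)}=\mathbb Eu(X')-\mathbb Eu(X)\le Cs_\ell\lambda.$$
Integrating from zero bounds the logarithm by $Cs_\ell\lambda^2/2$. Since $w$ and $\lambda$ were arbitrary, the induction is complete. ∎

*Proof of Theorem 4.1.* Take $\delta=(\varepsilon/C)^{2^{D-1}}$. Partition the networks according to the pair $(M,\mathbb E_\nu z)$, so that within a cell $M$ varies by at most $\delta$ in spectral norm and each mean varies by at most $\delta$. By A5 and A6, at most $(6\Lambda/\delta)^p(3B/\delta)^N$ cells are needed. The logarithm of this number is at most $CP\log(2/\varepsilon)$. Choose one network from each nonempty cell and apply Lemma A.1. ∎

### A.2 Proof of Theorem 4.2

We may assume that $n$ is large, by increasing the constant in the failure probability. For $\xi\in\mathbb R^n$, put
$$\|\xi\|_\star=\|\xi\|+\sqrt d\,\|\xi\|_\infty.$$
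For $u,w\in\mathbb R^{m'}$, $v\in\mathbb R^{d'}$ and $T\in\mathbb R^{m'\times d'}$, define
$$Q(u,w)=\frac1{\sqrt{m'}}\sum_{j=1}^{m'}\big[\phi(u_j+w_j)-\phi(u_j-w_j)\big],\qquad Q_T(u,v)=Q(u,Tv).$$

Suppose $\|T\|\le1$. Then $Q_T$ is a network with $2m'$ neurons whose inner matrix and outer vector both have norm at most $\sqrt2$. It is $2\Lambda$-Lipschitz and odd in $v$. On a standard Gaussian input it is therefore $2\Lambda$-subGaussian.

The next lemma describes one stage. The vector $\xi$ records the missing margins, and $\tau$ is the margin that this stage may give up.

**Lemma A.2.** *There are constants $c_0,C_0>0$ with the following property. Let $C_0\log n\le m'\le d'\le d$. Fix signs $s_i$, a vector $\xi\in[0,\infty)^n$, and $\tau,\beta>0$ with $\beta\ge C_0\|\xi\|_\star/\sqrt{m'd'}$. Let $(u_i,v_i)_{i\le n}$ be independent standard Gaussian vectors. With probability at least $1-n^{-2}$, there is $T$ with $\|T\|\le1$ such that*
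$$\xi_i'=\big(\xi_i-\tau-\beta s_iQ_T(u_i,v_i)\big)_+$$
*satisfies*
$$\|\xi'\|_\star\le C_0\beta\Big(\sqrt n\,e^{-c_0\tau^2/\beta^2}+\sqrt{d\log n}\Big).\tag{7}$$
*If $\tau^2\ge C_0\beta^2\log n$, we can also require $\xi'=0$.*

*Proof.* In this proof $c$ and $C$ do not depend on $C_0$. If $\xi=0$, take $T=0$. Otherwise let $Z\sim\mathcal N(0,1)$ and put
$$\psi=\phi'-\mathbb E\phi'(Z),\qquad\vartheta=\mathbb E[\psi(Z)\phi'(Z)]=\operatorname{Var}\phi'(Z).$$
We have $\vartheta>0$ because $\phi$ is not affine. Define
$$T=\frac2{\vartheta\beta\sqrt{m'}\,d'}\sum_is_i\xi_i\,\psi(u_i)v_i^\top.$$
Let $T_{-i}$ be the same expression without the $i$-th term, and put $w_i=T_{-i}v_i$. The matrix $T_{-i}$ is independent of $(u_i,v_i)$ and has rank at most $m'$.

Claim B.4, Gaussian norm concentration and Hoeffding's inequality give the following bounds for all $i$, with probability at least $1-Cne^{-cm'}\ge1-n^{-3}$:
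$$\|T\|,\ \|T_{-i}\|,\ \frac{\|w_i\|}{\sqrt{m'}}\le\frac C{C_0},\qquad\frac{d'}2\le\|v_i\|^2\le2d',\qquad\frac1{m'}\sum_j\psi(u_{ij})\phi'(u_{ij})\ge\frac{3\vartheta}4.$$
On this event $Tv_i=w_i+\kappa_is_i\psi(u_i)$, where
$$\kappa_i=\frac{2\xi_i\|v_i\|^2}{\vartheta\beta\sqrt{m'}\,d'},\qquad\frac{\xi_i}{\vartheta\beta\sqrt{m'}}\le\kappa_i\le\frac C{C_0}.$$

Both $\psi$ and $\phi''$ are bounded. For $0\le\kappa\le\kappa_i$ and large $C_0$, it follows that
$$\frac d{d\kappa}\,s_iQ\big(u_i,w_i+\kappa s_i\psi(u_i)\big)\ge\sqrt{m'}\Big(\frac{3\vartheta}2-\frac{C\|w_i\|}{\sqrt{m'}}-C\kappa\Big)\ge\vartheta\sqrt{m'}.$$
Integrating gives
$$\beta s_iQ_T(u_i,v_i)\ge\xi_i-\beta|Y_i|,\qquad Y_i=Q_{T_{-i}}(u_i,v_i)\,\mathbf 1\{\|T_{-i}\|\le1\}.$$
Thus $\xi_i'\le(\beta|Y_i|-\tau)_+$.

Each $Y_i$ is $2\Lambda$-subGaussian, by conditioning on $T_{-i}$. A union bound gives $\max_i|Y_i|\le6\Lambda\sqrt{\log n}$ with probability at least $1-n^{-3}$. This proves the last assertion of the lemma.

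Claim B.2(iii) and Markov's inequality then give (7), with $C$ in place of $C_0$, with probability at least $1/2$. To raise the probability, note that $\min_{\|T\|\le1}\|\xi'\|_\star$ is a $C\beta\sqrt d$-Lipschitz function of the Gaussian data. By Gaussian concentration, it exceeds its median by more than $C\beta\sqrt{d\log n}$ with probability at most $n^{-2}$. This proves (7). ∎

*Proof of Theorem 4.2.* We have $md\le p\le5Lmd$. Hence $n\le5Lmd$ and $\rho n\ge d\ge\sqrt{n/(5L)}$. Put
$$\alpha=2000\,C_0\sqrt{\rho n/(md)}.$$
Then $\alpha\le C\sqrt{\rho/r}$, so $\alpha$ is below any prescribed constant once $\rho_0$ is small. By A2, $\alpha\|\mu\|\ge3$.

In a fixed plane containing $\mu$, choose $a$ with $\|a\|=\alpha$ and $\langle a,\mu\rangle=3$. Then $\langle a,x_i\rangle=3y_i+\alpha Z_i$ with independent standard Gaussians $Z_i$. The other $d-2$ orthogonal coordinates of the inputs are standard Gaussian, and independent of the $Z_i$ and of all labels.

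**Initial deficits.** Let $\xi_i^{(1)}=(2-\tilde y_i\langle a,x_i\rangle)_+$. Then
$$\xi_i^{(1)}\le6\cdot\mathbf 1\{\tilde y_i\ne y_i\}+(\alpha|Z_i|-1)_+.$$
Use a Chernoff bound for the number of flips, and Claim B.2(iii) with Gaussian concentration for the second term. With probability at least $1-C/n$,
$$\|\xi^{(1)}\|_\star\le6\sqrt{2\rho n}+6\sqrt d+C\alpha\big(\sqrt n\,e^{-c/\alpha^2}+\sqrt{d\log n}\big).$$
The first two terms sum to at most $15\sqrt{\rho n}$. The rest is at most $C\alpha\sqrt{md}\,(e^{-c/\alpha^2}+1/\sqrt{\log n})$. For small $\rho_0$ and large $n$, this gives the case $l=1$ of
$$\|\xi^{(l)}\|_\star\le8^{-l-1}\alpha\sqrt{md}/C_0.\tag{8}$$

**The stages.** Let $l_*$ be the least $l\ge1$ with $4^l\ge C_0\alpha^2\log n$. Then
$$4^{l_*}/\log n\le4/\log n+4C_0\alpha^2,\tag{9}$$
which we can make smaller than any prescribed constant. For $l\le l_*$, set
$$m_l=\lfloor2^{-l-2}m\rfloor,\qquad d_l=\lfloor2^{-l-2}d\rfloor,\qquad\tau_l=2^{-l},\qquad\beta_l=4^{-l}\alpha.$$
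By (9) and A3, we have $m_l\ge C_0\log n$ and $\sqrt{m_ld_l}\ge2^{-l-3}\sqrt{md}$. Since $\sum_l(m_l+d_l)\le d/2$, each stage can use its own set of coordinates orthogonal to the plane.

Suppose that (8) holds at stage $l$. Then $\beta_l\ge C_0\|\xi^{(l)}\|_\star/\sqrt{m_ld_l}$. Condition on the labels and on all coordinates used so far, and apply Lemma A.2 with $s_i=\tilde y_i$. We obtain a network $Q_l$ and new deficits $\xi^{(l+1)}$ with
$$\|\xi^{(l+1)}\|_\star\le C_04^{-l}\alpha\sqrt{md}\Big(\sqrt{5L}\,e^{-c_04^l/\alpha^2}+\frac1{\sqrt{\log n}}\Big).$$
This implies (8) for $l+1$, provided that $64C_0^2\,2^l$ times the bracket is at most $1$. That holds for small $\alpha$ and large $n$, by (9). At the last stage $\tau_l^2/\beta_l^2\ge C_0\log n$, so $\xi^{(l_*+1)}=0$. All stages succeed with probability at least $1-l_*n^{-2}$.

**The network.** Let $f(x)=\langle a,x\rangle+\sum_l\beta_lQ_l(x)$. By construction,
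$$\beta_l\tilde y_iQ_l(x_i)\ge\xi_i^{(l)}-\xi_i^{(l+1)}-\tau_l.$$
Summing over $l$ gives $\tilde y_if(x_i)\ge2-\sum_l\tau_l\ge1$ for every $i$.

The stages use at most $m/2$ neurons, so $\sum_l\beta_lQ_l(x)=\langle\omega,\phi(W_1x)\rangle$ for some $\omega\in\mathbb R^m$. The matrix $W_1$ is block diagonal in the chosen coordinates, hence $\|W_1\|\le\sqrt2$. Also $\|\omega\|^2=2\sum_l\beta_l^2\le\alpha^2$.

Take $V_1=a\omega^\top/\alpha^2$, so that $\|V_1\|\le1$ and $V_1^\top a=\omega$. Set all other parameters to zero. This represents $f$ as a member of $\mathcal F$ with margin at least $1/\alpha\ge c\sqrt{r/\rho}$. ∎

### A.3 Proof of Theorem 4.3

Condition on the clean labels. One class contains at least $k/2$ of the points with $y_if(x_i)\le-1$. We treat the class $y=1$ and write $\nu=\nu_1$. The other class is handled in the same way with all signs reversed.

We use the event of Claim B.3 and the following second event. For all integers $l\ge0$ and $j\ge1$, all $g'\in\mathcal Z_{2^{-l}}$ and all real $t$, if $j$ training points of this class satisfy $g'(x_i)\le t$, then
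$$\nu(g'\le t)\ge\exp\big(-C_1(l+1)P/j\big).\tag{10}$$

To bound its failure probability, let $H$ be the distribution function of $g'$. For $x\sim\nu$ we have $\mathbb P(H(g'(x))\le\eta)\le\eta$. If (10) fails, then $j$ points have $H(g'(x_i))$ below the right side of (10). For fixed $l,g',j$, this has probability at most $\binom nje^{-C_1(l+1)P}$. Sum over $j$, $g'$ and $l$, using Theorem 4.1 and $n\le P$. The total is at most $e^{-P}$ for large $C_1$. Both events thus hold for both classes with probability at least $1-4e^{-P}$.

Write $f=\alpha g+\bar f$, where $g\in\mathcal Z$ and $\bar f=\mathbb E_\nu f$. For a large constant $C_2$, let $l\ge0$ be the least integer with
$$\frac{4^l}{l+1}\ge\frac{C_2\alpha^2P}k.$$
Then $l+1\le C\log(2+\alpha^2P/k)$. Let $g_l\in\mathcal Z_{2^{-l}}$ be the approximation of $g$, and put $f_l=\alpha g_l+\bar f$.

By Claim B.3, the number of training points in the class with $|f-f_l|>1/3$ is at most $C\alpha^24^{-l}(l+1)P\le k/4$. At least $k/4$ points therefore satisfy $f_l(x_i)\le-2/3$. By (10),
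$$\nu(f_l\le-2/3)\ge\eta:=\exp\big(-4C_1(l+1)P/k\big).$$

On the other hand, $f-f_l$ is $\alpha2^{-l}$-subGaussian. Since $P\ge k$ and $C_2$ is large,
$$\nu(f-f_l>1/3)\le\exp\Big(-\frac{4^l}{18\alpha^2}\Big)\le\exp\Big(-\frac{C_2(l+1)P}{18k}\Big)\le\frac\eta2.$$
It follows that $\nu(f<0)\ge\eta/2$. Hence $\mathcal L_{01}(f)\ge\eta/4\ge\exp(-C(l+1)P/k)$, as required. ∎

### A.4 Proof of Theorem 4.4

Work on the event of Claim B.3 for both classes, and let $\bar f_y=\mathbb E_{\nu_y}f$. Then
$$\sum_{i:y_i=y}\big(f(x_i)-\bar f_y\big)^2\le C\alpha^2P.\tag{11}$$
If $y\bar f_y\le1/2$, at least $n/4$ terms on the left are at least $1/4$. This contradicts $\alpha^2\le cn/P$ for small $c$. Hence $y\bar f_y>1/2$ for both classes. The function $f$ is $C\alpha$-Lipschitz, so Claim B.1 gives $\nu_y(yf<0)\le e^{-c/\alpha^2}$. ∎

### A.5 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* We first verify Assumption 2. A4 is the Gaussian log-Sobolev inequality.

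For A5, put $\alpha=\|a\|$ and $\hat a=a/\alpha$. Take as neurons the $Lm$ hidden preactivations and $z_N=\langle\hat a,h_L\rangle$, so that $D=L+1$. The nonzero blocks of $M$ are $W_\ell$, $W_\ell V_k$ for $k<\ell$, $\hat a^\top$ and $\hat a^\top V_k$. Thus $M$ is a bounded, $C$-Lipschitz function of $((W_\ell,V_\ell)_\ell,\hat a)$, with distances measured by the largest spectral norm. These parameters lie in a ball of radius $\Lambda$ in a normed space of dimension at most $p$. The volumetric covering bound gives A5 with a larger constant $\Lambda$.

For A6, induction on $\ell$ gives $\mathbb E_{\nu_y}\|h_\ell\|\le e^{Cd}$. We may therefore take $B=e^{Cd}$ and $P=Cp$.

Recall that $\rho n\ge c\sqrt n$, and take $\rho_0\le1/4$. By Chernoff bounds, with probability at least $1-C/n$ each class has at least $n/4$ correctly labeled points and at least $\rho n/4$ mislabeled points. We intersect this event with those of Theorems 4.2–4.4.

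Let $f$ have margin $\gamma>0$. Rescale its output layer so that $\min_i\tilde y_if(x_i)=1$. Then $\alpha=1/\gamma$.

*Statement 1.* The lower bound is Theorem 4.2. For the upper bound, the class $y=1$ has at least $\rho n/4$ points with $f\le-1$ and at least $n/4$ points with $f\ge1$. One of these groups is at distance at least $1$ from $\bar f_1$. By (11), $\rho n/4\le Cp/\gamma^2$.

*Statement 2.* Apply Theorem 4.3 with $k=\rho n/2$.

*Statement 3.* Apply Theorem 4.4.

The constants obtained so far remain valid when $\rho_0$ is decreased. We decrease it until Statement 1 gives $\gamma^*/2\ge C\sqrt r$. Statements 2 and 3 then give (1). ∎

*Proof of Proposition 3.1.* The hidden parameters range over a compact set, and the objective is coercive in $(a,a_0)$, so minimizers exist. Scaling up an interpolator shows that the minimum tends to zero with $\lambda$. Hence $\min_i\tilde y_if_\lambda(x_i)\to\infty$. The features $h_L(x_i)$ are bounded and both labels occur, so the output norm $R_\lambda=\|a\|$ of $f_\lambda$ tends to infinity.

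Compare $f_\lambda$ with any network of margin $\gamma>0$, rescaled to the same output norm. For small $\lambda$ this gives $\frac12e^{-R_\lambda\gamma(f_\lambda)}\le ne^{-R_\lambda\gamma}$. Thus $\gamma(f_\lambda)\ge\gamma-\log(2n)/R_\lambda$, and the claim follows. ∎

## B Technical Lemmas

**Claim B.1 (Consequences of the log-Sobolev inequality).** *Let $\nu$ be as in A4.*

1. *If $F:\mathbb R^d\to\mathbb R^k$ is $K$-Lipschitz, then $F-\mathbb E_\nu F$ is $K$-subGaussian.*
2. *Every probability measure $\pi$ has a coupling with $\nu$ such that $\mathbb E\|X-X'\|^2\le2\,\mathrm{KL}(\pi\|\nu)$.*

The first statement is Herbst's argument (Ledoux, 2001). The second is the theorem of Otto and Villani (2000), in the form given by Bobkov et al. (2001).

Part (ii) of the next claim is a selection-bias bound of the kind introduced by Russo and Zou (2016).

**Claim B.2 (SubGaussian vectors).** *Let $Y=Y(X)\in\mathbb R^k$ be $s$-subGaussian.*

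*(i) We have $\mathbb E\exp(\|Y\|^2/4s^2)\le2^{k/2}$. In particular, $\mathbb P(\|Y\|^2>4s^2(k+t))\le e^{-t}$.*

*(ii) For any random set $S\subset[k]$, we have $\mathbb E\sum_{j\in S}Y_j^2\le4s^2(\mathbb E|S|+I(S;X))$.*

*(iii) If $k=1$ and $t\ge0$, then $\mathbb E(|Y|-t)_+^2\le4s^2e^{-t^2/2s^2}$.*

*Proof.* For an independent standard Gaussian vector $Z$,
$$\mathbb Ee^{\|Y\|^2/4s^2}=\mathbb Ee^{\langle Z,Y\rangle/(\sqrt2s)}\le\mathbb Ee^{\|Z\|^2/4}=2^{k/2}.$$
This proves (i).

For (ii), use the entropy inequality $\mathbb E_\pi F\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^F$. Take $\nu$ to be the law of $X$, take $\pi$ to be its law given $S=A$, and take $F=\sum_{j\in A}Y_j^2/4s^2$. Apply (i) and average over $A$.

For (iii), integrate $\mathbb P(|Y|>t+u)\le2e^{-(t^2+u^2)/2s^2}$ against $2u\,du$ over $u>0$. ∎

**Claim B.3 (Approximation on the sample).** *Assume A4–A6. Fix a class $y$ and put $\|g\|_y^2=\sum_{i:y_i=y}g(x_i)^2$. For $g\in\mathcal Z$, let $g_l\in\mathcal Z_{2^{-l}}$ be its approximation from Theorem 4.1. With probability at least $1-e^{-P}$, all $g\in\mathcal Z$ and $l\ge0$ satisfy*
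$$\|g\|_y\le C\sqrt P,\qquad\|g-g_l\|_y\le C2^{-l}\sqrt{(l+1)P}.$$

*Proof.* Condition on the labels and put $g_{-1}=0$. Each increment $g_l-g_{l-1}$ is $C2^{-l}$-subGaussian; for $l=0$ this follows from Claim B.1. By independence, so is the vector of its values on the sample.

There are at most $e^{C(l+1)P}$ increments at level $l$. Claim B.2(i), the inequality $n\le P$ and a union bound show that, with the stated probability, all increments satisfy
$$\|g_l-g_{l-1}\|_y\le C2^{-l}\sqrt{(l+1)P}.$$
The functions $g-g_l$ are uniformly Lipschitz and tend to zero in $L^2(\nu_y)$. They therefore tend to zero at every point of the support of $\nu_y$. Summing the increments proves both bounds. ∎

**Claim B.4 (A random matrix bound).** *In the notation of Lemma A.2, with probability at least $1-Ce^{-cm'}$,*
$$\Big\|\sum_is_i\xi_i\psi(u_i)v_i^\top\Big\|\le C\sqrt{d'}\,\|\xi\|_\star.$$

*Proof.* We may assume $\|\xi\|_\infty=1$. Let $\Psi$ be the matrix with columns $s_i\xi_i\psi(u_i)$. For a unit vector $w$, the variables $\langle w,\psi(u_i)\rangle$ are independent and, by Hoeffding's lemma, $\Lambda$-subGaussian. Claim B.2(i) and Jensen's inequality give
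$$\mathbb E\exp\big(\|\Psi^\top w\|^2/4\Lambda^2\big)\le2^{\|\xi\|^2/2}.$$
A union bound over a $1/2$-net of the sphere, of size at most $5^{m'}$, gives $\|\Psi\|\le C(\|\xi\|+\sqrt{m'})\le C\|\xi\|_\star$ with probability at least $1-e^{-m'}$.

Now condition on $\Psi$, which has rank at most $m'$. By rotation invariance, the norm in the claim is at most $\|\Psi\|$ times the norm of an $m'\times d'$ standard Gaussian matrix. The latter is at most $3\sqrt{d'}$ with probability at least $1-e^{-d'/2}$. ∎
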